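# The Sample Complexity of Counting Modes in High-Dimensional Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi kernel entropy (RKE) of Jalali, Li and Farnia was designed to estimate the mode count $1/\sum_a\omega_a^2$ of a sub-Gaussian mixture with weights $\omega_a$. We determine how many samples this task requires of any estimator. Consider mixtures in dimension $d\gg\log k$ with at most $k$ unit sub-Gaussian components, mode count at most $M$, and means at least $\Delta$ apart. The minimax sample complexity has two sharp jumps. It is $\Theta(\sqrt M)$ for $\Delta^2$ above $2d$, $\Theta(\sqrt{kM})$ between $d$ and $2d$, and $\Theta(k\sqrt M/\log k)$ below $d$, down to order $\sqrt{d\log k}$. Both thresholds are located within $O(\sqrt{d\log k})$, and polynomial-time estimators attain all three rates. At smaller separations the complexity is $k\sqrt M\,d/\Delta^4$ up to logarithmic factors, until the count stops being identifiable at $\Delta^2\asymp\log k$. For $M=k$, a constant-factor change in separation therefore moves the cost from about $k^{1/2}$ to $k$ to $k^{3/2}$.

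## 1 Introduction

A basic question about a generative model is how many modes it produces. If samples carried mode labels, the birthday paradox would answer it. Two samples share a label with probability $\sum_a\omega_a^2$, so about $\sqrt M$ samples suffice to count $M$ modes. Actual samples are unlabeled and high-dimensional.

Jalali, Li and Farnia [1] replace label collisions by Gaussian kernel similarities. They show that the resulting RKE score approximates the mode count of a well-separated sub-Gaussian mixture, and that its empirical version converges at a dimension-free rate. This leaves open how much separation the counting problem itself needs, and how many samples it costs at a given separation.

We answer both questions in the mixture model of [1]. The birthday rate holds down to $\Delta^2\approx2d$ and then fails for every estimator. The obstacle resembles memorization: a broad mode is hard to tell from many narrow modes placed at samples of it. These narrow modes are at squared distance about $2d$ from each other and about $d$ from the broad mode's center. Below $2d$ they can replace the broad mode, and below $d$ they can coexist with it. Our upper bounds show that no other arrangement of means, weights or component shapes is harder.

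Our contributions are:

- The minimax sample complexity of mode counting, up to constants, for $\Delta^2\gtrsim\sqrt{d\log k}$ outside two narrow transition windows.
- Polynomial-time estimators that attain it from pairwise distances, with no lower bound on the weights.
- The complexity up to logarithmic factors at smaller separations, down to the order at which identifiability fails.

## 2 Related Work

The birthday test for generative models is due to Arora, Risteski and Zhang [2]. RKE [1] and the Vendi score [3] measure diversity through a kernel matrix, and later work studies their convergence and finite-sample bias [4, 5]. Those guarantees concern the population value of a kernel score. Our target is the mode count itself.

With observed labels, order-2 Rényi entropy takes $\Theta(\sqrt k)$ samples [6], or $\Theta(\sqrt M)$ given a bound on the entropy [7]. Rates of the form $k/\log k$ are known for Shannon entropy and support size [8, 9, 10]. We borrow polynomial extrapolation and moment matching from that literature, particularly from Wu and Yang [10]. The additional difficulty here is that collisions cannot be observed.

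For Gaussian mixtures, distance-based clustering at separation about $d^{1/4}$ goes back to [11, 12]. Regev and Vijayaraghavan [13] identified $\sqrt{\log k}$ as the separation needed for learning with polynomially many samples. The quantity $kd/\Delta^4$ governs the clustering of balanced mixtures, up to logarithms [14]. Gassiat and Naulet [15] study exact recovery of the order of a separated Gaussian location mixture, with bounds that depend on its weights. These works aim to find every component, whereas most components may go unseen in our setting. The four-point inner products that we use to cancel unknown noise levels appear in the clustering methods of [16, 17].

## 3 Preliminaries

### 3.1 Sub-Gaussian Mixtures and Their Mode Count

Following [1], let $P=\sum_a\omega_aP_a$ be a mixture on $\mathbb R^d$, where $P_a$ has mean $\mu_a$ and
$$\mathbb E_{P_a}e^{\langle\beta,X-\mu_a\rangle}\le e^{\|\beta\|^2/2}\qquad\text{for all }\beta\in\mathbb R^d .$$
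We call the components *modes*. They may differ from one another, and they include $\mathcal N(\mu_a,\sigma_a^2I)$ for $0\le\sigma_a\le1$. The *mode count* is $\|\omega\|^{-2}$, the exponential of the order-2 Rényi entropy of the weights. Vector norms are Euclidean throughout.

Let $\mathcal M(k,M,d,\Delta)$ be the class of such mixtures with at most $k$ modes, mode count at most the integer $M$, and $\|\mu_a-\mu_b\|\ge\Delta$ for $a\ne b$.

### 3.2 Sample Complexity

Fix $\varepsilon\in(0,1]$. An estimator *succeeds* if, for every mixture in the class, it returns the mode count within a factor $1+\varepsilon$ with probability at least $0.9$. Let $n^*$ be the smallest number of i.i.d. samples with which some estimator succeeds.

We write
$$L=\log k,\qquad \tau=C_1\sqrt{dL},\qquad\theta=100\tau,$$
and assume throughout that
$$M_0\le M\le k,\qquad d\ge C_0L,\qquad k\ge k_0(\varepsilon).$$
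Here $C_1,C_0,M_0$ are large absolute constants, chosen so that $\tau\le d/1000$. The letters $c,C$ denote positive absolute constants. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\varepsilon$. "With high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly in the other parameters.

### 3.3 RKE as a Mode Count

At bandwidth $\sigma$, the population RKE mode count is $1/\mathbb E e^{-\|X-X'\|^2/\sigma^2}$ for independent $X,X'\sim P$ [1]. It needs more separation than either of our thresholds.

**Proposition 1.** *If some bandwidth makes the RKE mode count accurate within a factor 2 on all of $\mathcal M(k,M,d,\Delta)$, then $\Delta^2\ge d\log(M/2)$.*

*Proof.* See Appendix A.1. ∎

## 4 The Sample Complexity of Counting Modes

### 4.1 The Phase Diagram

**Theorem 1.** *The minimax sample complexity satisfies*
$$
n^*\asymp
\begin{cases}
\sqrt M, & \Delta^2\ge 2d+\theta,\\
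\sqrt{kM}, & d+\theta\le\Delta^2\le2d-\theta,\\
k\sqrt M/\log k, & \theta\le\Delta^2\le d-\theta.
\end{cases}
$$
*These rates are attained in time polynomial in the sample size and $d$. For $C\log k\le\Delta^2\le\theta$,*
$$\frac{k\sqrt M\,d}{\Delta^4\log^6k}\ \lesssim\ n^*\ \lesssim\ \frac{k\sqrt M\,d\log^2k}{\Delta^4}.$$
*For $\Delta^2\le c\log k$, no number of samples suffices.*

*Proof.* Combine Theorems 2–6 below. ∎

One mode of weight about $1/\sqrt M$ changes the count by a constant factor. The three rates say that such a mode must receive about $1$, $\sqrt k$ or $k/\log k$ samples.

The jumps at $2d$ and $d$ come from differences in the modes' spread. When all modes have the same known spread, a single transition occurs near $\sqrt d$.

**Corollary 1.** *If every mode is $\mathcal N(\mu_a,I)$, the sample complexity is $\Theta(\sqrt M)$ for $\Delta^2\ge\theta$. It is $k\sqrt M\,d/\Delta^4$, up to powers of $L$, for $CL\le\Delta^2\le c\sqrt{d/L^5}$.*

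*Proof.* See Appendix A.8. ∎

### 4.2 Lower Bounds

**Theorem 2.** *The following hold.*

1. *For every $\Delta$, $n^*\gtrsim\sqrt M$.*
2. *If $\Delta^2\le2d-\theta$, then $n^*\gtrsim\sqrt{kM}$.*
3. *If $\Delta^2\le d-\theta$, then $n^*\gtrsim k\sqrt M/L$.*
4. *If $\Delta^2\le\theta$, then $n^*\gtrsim k\sqrt M\,d/(\Delta^4L^6)$.*
5. *If $\Delta^2\le cL$, then $n^*=\infty$.*

*Proof.* See Appendix A.2. ∎

Parts 1–4 use only point masses and standard Gaussians. The rates in Theorem 1 are therefore already forced by isotropic Gaussian mixtures with variances in $[0,1]$.

## 5 Estimation Procedures and Guarantees

Write $D(x,y)=\|x-y\|^2$ and
$$\rho(z;x,y)=\tfrac12\big(D(z,x)+D(z,y)-D(x,y)\big)=\langle z-x,z-y\rangle,$$
$$[x,y;u,v]=\tfrac12\big(D(x,v)+D(y,u)-D(x,u)-D(y,v)\big)=\langle x-y,u-v\rangle.$$
We call individual observations *draws*. Each procedure estimates $\|\omega\|$ or $\|\omega\|^2$, which determines the count.

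### 5.1 Counting Close Pairs

Estimate $\|\omega\|^2$ by the fraction of pairs of draws with $D(x,y)\le2d+3\tau$.

**Theorem 3.** *If $\Delta^2\ge2d+\theta$, this estimator succeeds with $O(\sqrt M)$ samples.*

*Proof.* See Appendix A.4. ∎

### 5.2 Counting Coherent Sets

Below $2d$, a close pair may come from two modes, so we test it against the rest of the sample. Call a set $K$ of at least two draws *coherent* if all distinct $x,y\in K$ satisfy:

- **(C1)** $\|x-y\|\le2\sqrt d$.
- **(C2)** Every draw $z\notin\{x,y\}$ has $\rho(z;x,y)\le d+3\tau$ if $z\in K$, and $\rho(z;x,y)>d+50\tau$ if $z\notin K$.
- **(C3)** $|[x,y;u,v]|\le2\tau$ for all draws $u,v\notin\{x,y\}$ within $20\sqrt d$ of $x$.

By (C2), any two members determine a coherent set, so all coherent sets can be listed in polynomial time. Choose a maximal disjoint family of them, and estimate $\|\omega\|^2$ by
$$\frac{\sum_K|K|(|K|-1)}{n(n-1)}.$$

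**Theorem 4.** *If $\Delta^2\ge d+\theta$, this estimator succeeds with $O(\sqrt{kM})$ samples.*

*Proof.* See Appendix A.5. ∎

### 5.3 Extrapolating the Mass of Unseen Modes

Below $d$, a draw from a rare mode can pass as a member of a frequent mode. A second draw from the rare mode would expose it, but usually there is none. We correct for this by extrapolation.

Take four independent samples $S,R,X,Y$ of size $n$. Put $h=40L/n$ and $J=\lfloor L/40\rfloor$. Define the polynomial $B(w)=\sum_{j<J}b_j(w/h)^j$ by
$$B(h\sin^2t)=\Big(\frac{\sin Jt}{J\sin t}\Big)^2 .$$
With $(N)_j$ the falling factorial, set
$$g(N)=\mathbf 1\{N\le6nh\}\sum_{j<J}b_j\frac{(N)_j}{(n)_jh^j}.$$

1. An *anchor* is an ordered pair $\alpha=(p,q)$ of different draws in $S$ with $\|p-q\|\le2\sqrt d$. Let $O_\alpha$ be the ball of radius $20\sqrt d$ about $p$.
2. Points $x,y\in O_\alpha$ are *linked* if $|[x,p;y,q]|>2\tau$ or $|[y,p;x,q]|>2\tau$. Let $U_\alpha$ be the set of points within $2\sqrt d$ of $p$ that are linked to no draw in $R\cap O_\alpha$.
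3. Let $N_\alpha(x)$ count the draws in $Y\cap U_\alpha$ linked to $x$, and compute
$$e_\alpha=\frac1n\sum_{x\in X\cap U_\alpha}g(N_\alpha(x)).$$
4. Anchors $\alpha=(p,q)$ and $\alpha'=(p',q')$ *conflict* if $\|p-p'\|\le6\sqrt d$ and $|[p,p';y,y']|\le10\tau$ for all $y,y'\in R\cap O_\alpha\cap O_{\alpha'}$. Scan the anchors with $e_\alpha>0$ in decreasing order of $e_\alpha$, keeping each one that conflicts with none already kept.
5. Estimate $\|\omega\|$ by $T=(\sum_{\alpha\text{ kept}}e_\alpha^2)^{1/2}$.

**Theorem 5.** *If $\Delta^2\ge\theta$, this estimator succeeds with $O(k\sqrt M/L)$ samples.*

*Proof.* See Appendix A.6. ∎

### 5.4 Searching over Partitions with a Margin

At still smaller separations, single inner products are too noisy, so we average draws. Take two independent samples of size $n$, and let $\ell=\lceil C_2dL/\Delta^4\rceil$ for a large absolute constant $C_2$.

A *rule* is a nonempty list of at most $k$ pairs of $\ell$-element subsets of the first sample. Write $(a_j,b_j)$ for their averages, and require the $a_j$ to be distinct. With $u_{ji}=(a_j-a_i)/\|a_j-a_i\|$, the rule has disjoint cells
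$$V_j=\Big\{x:\ \big\langle u_{ji},\,x-\tfrac12(b_j+b_i)\big\rangle\ge5\sqrt L\ \text{ for all }i\ne j\Big\}.$$
Let $V_0$ be the rest of the space, and put
$$\Psi=\Big(\sum_{j\ge1}P(V_j)^2\Big)^{1/2}+P(V_0).$$
Let $\widehat\Psi$ be the same quantity for the empirical distribution of the second sample. Estimate $\|\omega\|$ by the minimum of $\widehat\Psi$ over all rules. This search takes exponential time.

**Theorem 6.** *If $\Delta^2\ge CL$, this estimator succeeds with $O\big(k\sqrt M\,L\,(1+dL/\Delta^4)\big)$ samples.*

*Proof.* See Appendix A.7. ∎

## 6 Conclusion

In the sub-Gaussian model behind RKE, the birthday paradox gives the cost of counting modes only for $\Delta^2$ above about $2d$. Below that threshold, every estimator pays for rare modes that imitate frequent ones, and the cost rises again at $d$.

Our constants are not optimized, and we do not describe the two transition windows. For $\Delta^2\le\theta$, the exact logarithmic factors and the best polynomial-time rate remain open.

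# A Appendix

We use three standard tail bounds.

- A centered unit sub-Gaussian vector $z\in\mathbb R^d$ satisfies $\Pr(\|z\|^2>d+2\sqrt{dt}+2t)\le e^{-t}$ [18]. A standard Gaussian also satisfies $\Pr(\|z\|^2<d-2\sqrt{dt})\le e^{-t}$.
- A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by more than $\sqrt{2vt}+bt$ with probability at most $2e^{-t}$ [19].
- A binomial variable $N$ satisfies $\Pr(N\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EN$.

## A.1 Proof of Proposition 1

The single mode $\mathcal N(0,I)$ has RKE mode count $(1+4/\sigma^2)^{d/2}\ge1+2d/\sigma^2$. Hence $\sigma^2\ge2d$.

Since $d\ge C_0L$, rescaled Gaussian samples give $M$ points whose squared distances lie in $[\Delta^2,2\Delta^2]$. The uniform distribution on them has RKE mode count at most $e^{2\Delta^2/\sigma^2}\le e^{\Delta^2/d}$, and this must be at least $M/2$. ∎

## A.2 Proof of Theorem 2

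Put $m=\lfloor M/4\rfloor$ and $w=10/\sqrt m$. Let $Q$ be uniform on $m$ point masses placed far from each other and from the origin. We use mixtures proportional to $Q+H$, where $H$ has total mass at most 1 and at most $3k/4$ modes. Their counts are at most $4m\le M$.

Call $H$ *flat* if its squared weights sum to at most $1/m$. The count is then at least $m/2$. Call $H$ *peaked* if it has a mode of weight at least $w$. The count is then at most $m/25$. A successful estimator distinguishes these two cases.

It therefore suffices to give two priors on $H$ whose observation laws are within total variation distance $1/2$. With high probability, both must give mixtures in the class, one flat and the other peaked.

**Part 1.** Compare $H=0$ with $H=w\delta_0$. The distance is at most $nw$.

**Part 2.** Let $k'=\lfloor k/2\rfloor$. Compare $H=w\,\mathcal N(0,I)$ with $H=(w/k')\sum_{b\le k'}\delta_{\xi_b}$, where the $\xi_b$ are independent standard Gaussians. The second measure is flat, and its squared separations exceed $2d-\theta$ with high probability. The samples can be coupled to agree unless some index $b$ is drawn twice. This has probability at most $n^2w^2/k'$.

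**An extrapolation measure.** For Parts 3 and 4, let $J=\lceil4L\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $J$ satisfies
$$|f(0)|\le\cosh\Big(J\log\frac{J+1}{J-1}\Big)\max_{[J^{-2},1]}|f|\le5\max_{[J^{-2},1]}|f|.$$
By the Hahn–Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $[J^{-2},1]$, of total variation at most 5, such that
$$\int f\,d\nu=f(0)\qquad(\deg f\le J).\tag{1}$$
In particular, the total masses satisfy $|\nu_+|=1+|\nu_-|\le3$.

**Part 3.** Put $\kappa=k/(20J^2)$ and $\lambda=w/\kappa$. Under prior $\pm$, draw a Poisson process of marks $s$ with intensity $\kappa\,\nu_\pm(ds)/s$. Each mark gives a point mass of weight $\lambda s$ at an independent standard Gaussian location. Under prior $-$, also add the mode $w\,\mathcal N(0,I)$.

The expected number of point masses is at most $3\kappa J^2<k/4$. Their total weight has mean at most $3w$ and variance at most $3w^2/\kappa$. With high probability there are thus at most $k/2$ of them, of total weight at most $4w$. Their squared weights then sum to at most $4w\lambda\le1/m$. With high probability, their squared distances from each other and from the origin also exceed $d-\theta$. So prior $+$ is flat and prior $-$ is peaked.

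Give the observer a Poisson process of intensity $2n(Q+H)$. For the value of $n$ chosen below, it contains $n$ draws from the normalized mixture with high probability.

Under either prior, the part coming from $H$ consists of independent standard Gaussian locations with multiplicities. The numbers of locations of multiplicity $j\ge1$ are independent Poisson variables. Set $\beta=2n\lambda$ and
$$\varphi_j(s)=\frac{e^{-\beta s}(\beta s)^j}{s\,j!}.$$
Since $2nw=\kappa\beta$ and $\varphi_j(0)=\beta\mathbf 1\{j=1\}$, the two means for multiplicity $j$ differ by
$$\kappa\Big(\int\varphi_j\,d\nu-\varphi_j(0)\Big).$$

The coefficients of $s^{r-1}$ in the $\varphi_j$ have absolute values summing over $j$ to at most $(2\beta)^r/r!$. The total variation distance between the observations is at most the sum of the absolute differences of these means. By (1), it is at most
$$5\kappa\sum_{r>J+1}\frac{(2\beta)^r}{r!}\le5\kappa\,2^{-J}=o(1),$$
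provided $\beta\le J/12$. This allows $n=\lfloor k/(480Jw)\rfloor\asymp k\sqrt M/L$.

**Part 4.** Put $\ell_*=d/(8J^4\Delta^4)$. If $\ell_*<4L$, Part 3 already gives the claim. Assume that $\ell_*\ge4L$.

By (1), the probability measures $\nu_+/|\nu_+|$ and $(\delta_0+\nu_-)/|\nu_+|$ have the same moments through order $J$. Draw $s_1,\dots,s_G$ independently from one of them, where $G=\lfloor k/4\rfloor$. With independent uniform unit vectors $u_i$, set
$$v_i=J\Delta\sqrt{s_i}\,u_i,\qquad H=\frac{4w}{G}\sum_{i\le G}\frac{\mathcal N(v_i,I)+\mathcal N(-v_i,I)}2 .$$
All terms with $s_i=0$ merge into one mode.

With high probability, $|\langle u_i,u_j\rangle|\le1/2$ for all $i\neq j$, so distinct means are $\Delta$-separated. The first prior is flat. The second gives $s_i=0$ with probability at least $1/3$, so it is peaked with high probability.

Reveal which term $i$ produced each draw. If $n\le G\ell_*/(24w)$, then with high probability every term produces at most $\ell_*$ draws.

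Consider a term with $\ell\le\ell_*$ draws and $\|v_i\|^2=t$. Their joint density relative to the standard Gaussian is
$$\Lambda_t(x)=\mathbb E_y\,e^{\langle y,x\rangle-\|y\|^2/2},\qquad y=\sqrt t\,(\pm u,\dots,\pm u),$$
with $u$ uniform and the signs independent. Odd degrees vanish in the Hermite expansion. Hence $\Lambda_t=\sum_rt^r\psi_r$, where the $\psi_r$ are orthogonal and do not depend on $t$. Moreover,
$$\|\Lambda_t\|_{L^2}^2=\mathbb E\cosh(t\langle u,u'\rangle)^\ell\le\mathbb Ee^{\ell t^2\langle u,u'\rangle^2/2}\le(1-\ell t^2/d)^{-1/2}.$$
The last step holds because the even moments of $\sqrt d\langle u,u'\rangle$ are at most those of a standard Gaussian.

Taking $t=2J^2\Delta^2$ gives $\|\psi_r\|_{L^2}\le2(2J^2\Delta^2)^{-r}$. By moment matching, the term's densities under the two priors differ in $L^2$ by at most $\sum_{r>J}2^{1-r}=2^{1-J}$. Summing over the $G$ terms gives total variation distance $o(1)$. Therefore $n^*\gtrsim k\sqrt M\,\ell_*$.

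**Part 5.** Let $r=2\lfloor L/2\rfloor$. There is a binary linear code of length $r$ and dimension $r/2$ whose distance and dual distance both exceed $r/10$. Indeed, a random code works by a union bound, because the binary entropy of $1/10$ is below $1/2$.

Let $Z$ be uniform on the code's image in $\{\pm1\}^r\subset\mathbb R^d$. For a unit vector $u$, the moments of $\langle u,Z\rangle$ through order $r/10$ equal those for independent signs. Also $|\langle u,Z\rangle|\le\sqrt r$. Thus $Z$ is centered and $\|\langle u,Z\rangle\|_{L^p}\le C\sqrt p$ for all $p\ge1$. So $c'Z$ is unit sub-Gaussian for an absolute $c'>0$.

Give mass $1/3$ to the origin and mass $2/3$ to the law of $c'Z$. This distribution is a single unit sub-Gaussian mode, with count 1. It is also a mixture of at most $k$ point masses with squared separation at least $cL$ and count between 8 and 9. No estimator is accurate for both representations. ∎

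## A.3 A Common Setting for Theorems 3–5

These three estimators use at most $k^2$ draws. We may generate the draws by first taking a population $\Omega$ of $k^{10}$ independent points from $P$, and then sampling uniformly from $\Omega$. With high probability no element is selected twice, and conditionally on that event the draws are i.i.d. from $P$.

For $x\in\Omega$, let $\mu_x$ be the mean of its mode, $z_x=x-\mu_x$, and $r_x=\|z_x\|^2$. Redefine $D(x,x)=2r_x$, and compute $\rho$ and the bracket from $D$. This changes no estimator unless an element is selected twice. Below, $\pm t$ denotes an error of absolute value at most $t$.

**Lemma 1.** *With high probability, $r_x\le d+\tau$ for all $x\in\Omega$, and*
$$D(x,y)=\|\mu_x-\mu_y\|^2+r_x+r_y\pm\tau\qquad\text{whenever }\|x-y\|\le100\sqrt d.\tag{2}$$

*Proof.* Condition on the modes. The first claim follows from the norm bound and a union bound. For $x\ne y$, the error in (2) is
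$$2\langle\mu_x-\mu_y,z_x-z_y\rangle-2\langle z_x,z_y\rangle.$$
By sub-Gaussianity and a union bound, its absolute value is at most $C\sqrt L(\|\mu_x-\mu_y\|+\|z_y\|)$ for all pairs. When $\|x-y\|\le100\sqrt d$, this is at most $\tau$ for large $C_1$. For $x=y$, the error is zero. ∎

Fix such a population. Points of the same mode are then within $2\sqrt d$ of each other. For any points of diameter at most $100\sqrt d$, not necessarily distinct, (2) gives
$$\rho(z;x,y)=\langle\mu_z-\mu_x,\mu_z-\mu_y\rangle+r_z\pm\tfrac32\tau,\tag{3}$$
$$[x,y;u,v]=\langle\mu_x-\mu_y,\mu_u-\mu_v\rangle\pm2\tau.\tag{4}$$

With high probability, the vector of mode frequencies in $\Omega$ is within $k^{-4}$ of $\omega$. This is negligible because $\|\omega\|\ge k^{-1/2}$. In A.4–A.6 we therefore let $P$ be uniform on $\Omega$ and let $\omega$ denote these frequencies. The $\mu_a$ remain the original means.

## A.4 Proof of Theorem 3

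By (2), two draws satisfy $D(x,y)\le2d+3\tau$ exactly when they share a mode. The estimator is thus the usual collision statistic. It has mean $\|\omega\|^2$ and variance at most
$$\frac4n\sum_a\omega_a^3+\frac{2\|\omega\|^2}{n(n-1)}.$$
Since $\sum_a\omega_a^3\le\|\omega\|^3$, the relative variance is $O(\sqrt M/n+M/n^2)$. Chebyshev's inequality completes the proof. ∎

## A.5 Proof of Theorem 4

A *true set* consists of all draws from a mode that was drawn at least twice. Every true set is coherent by (3), (4) and $\Delta^2\ge d+100\tau$. For draws too distant for (3) to apply, (C2) is immediate from the definition of $\rho$.

Suppose a coherent set $K$ contains $x$, and $z$ is another draw from the mode of $x$. If $z\notin K$, then any $y\in K\setminus\{x\}$ gives $\rho(z;x,y)\le d+3\tau$ by (3), contradicting (C2). So $K$ shares two draws with a true set, and hence equals it.

Every other coherent set, which we call *spurious*, therefore consists of draws that are alone in their modes. Consequently, every maximal disjoint family contains all the true sets. We show that its spurious sets contribute $O(k)$ ordered pairs in expectation.

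The selected spurious sets contain at most $k$ draws in total. Those of size at most five thus contribute at most $4k$ pairs.

For larger sets, split the draws into $S_1$ and $S_2$ by independent fair coins. For each set $K$ that is coherent in $S_1$ and has $|K|\ge4$, define
$$A(K)=\{\xi\in\Omega:\ K\cup\{\xi\}\text{ is coherent in }S_1\cup\{\xi\}\},$$
where $\xi$ is treated as a new draw.

**Claim.** *No mode meets both $A(K)$ and $A(K')$ when $K\ne K'$.*

Suppose that $\xi\in A(K)$ and $\xi'\in A(K')$ both belong to mode $b$. All the points involved have diameter at most $6\sqrt d$. Since $|K\cap K'|\le1$, we can choose distinct $x,y\in K\setminus K'$ and distinct $z,u,v\in K'\setminus K$. By (3),
$$\rho(z;x,y)-\rho(z;u,v)=\langle\mu_u-\mu_x,\mu_z-\mu_y\rangle+\langle\mu_v-\mu_y,\mu_z-\mu_u\rangle\pm3\tau.$$

Add and subtract $\mu_b$ in the first argument of each inner product. Each of the four resulting terms is at most $4\tau$ in absolute value. This follows from (4) and from (C3) for the pairs $(u,\xi')$, $(\xi,x)$, $(v,\xi')$ and $(\xi,y)$. Since $\rho(z;u,v)\le d+3\tau$, we get $\rho(z;x,y)\le d+22\tau$. This contradicts $z\notin K$ and proves the claim.

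Condition on the coins and on $S_1$. Let $k_K$ be the number of modes meeting $A(K)$, so that $\sum_Kk_K\le k$. Let $N_K$ count the draws of $S_2$ in $A(K)$, and let $E_K$ be the event that their modes are distinct.

The probability of distinct outcomes is largest for the uniform distribution. So for nonempty $A(K)$,
$$\Pr(E_K\mid N_K)\le e^{-N_K(N_K-1)/(2k_K)}.$$
Since $te^{-t/(2k_K)}\le k_K$, it follows that
$$\mathbb E\sum_KN_K(N_K-1)\mathbf 1_{E_K}\le k.\tag{5}$$

Now let $\widetilde K$ be spurious in the full sample, and suppose $K=\widetilde K\cap S_1$ has at least four members. Coherence is preserved by deleting draws, as long as two members remain. So $K$ is coherent in $S_1$, and every draw of $\widetilde K\cap S_2$ lies in $A(K)$. Conversely, (C2) puts every draw of $S_2$ that lies in $A(K)$ into $\widetilde K$. Hence $|\widetilde K\cap S_2|=N_K$ and $E_K$ holds. Different sets $\widetilde K$ give different sets $K$.

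Fix an ordered pair in a spurious set of size at least six. With probability at least $2^{-6}$ over the coins, the pair lies in $S_2$ and four other members lie in $S_1$. By (5), the expected number of such pairs is at most $64k$.

The estimator thus exceeds the collision statistic by a nonnegative amount with mean at most $68k/(n(n-1))$. Markov's inequality and the variance bound in A.4 finish the proof when $n$ is a large multiple of $\sqrt{kM}$. ∎

## A.6 Proof of Theorem 5

Take $n=\lceil Ak\sqrt M/L\rceil$, where $A$ is large in terms of $\varepsilon$.

**Step 1: the polynomial.** The definition of $B$ gives
$$B(0)=1,\qquad B(w)\ge0,\qquad wB(w)\le h/J^2\qquad(0\le w\le h).\tag{6}$$
With $T_J$ the Chebyshev polynomial, $B(hs)=(1-T_J(1-2s))/(2J^2s)$. So $\sum_j|b_j|\le T_J(3)\le6^J$. Since $(N)_j/(n)_j\le(N/n)^j$, we have
$$|g|\le36^J\le k^{0.1}.$$

If $N\sim\mathrm{Bin}(n,w)$ with $w\le h$, the untruncated sum in $g(N)$ has mean $B(w)$. Truncation changes this mean by at most
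$$6^J\sum_{t>6nh}(t/nh)^J\,2^{-t}\le k^{-100}.$$

**Step 2: the samples $S$ and $R$.** Call a mode *heavy* if its weight is at least $h$. With high probability, every heavy mode $a$ has a draw in $R$ and two draws in $S$. Fix an anchor $\alpha_a$ made of two such draws.

For $x\in U_\alpha$, put
$$w_\alpha(x)=P\{y\in U_\alpha:\ y\text{ is linked to }x\}.$$
A point linked to more than mass $h$ of $O_\alpha$ belongs to $U_\alpha$ with probability at most $e^{-nh}=k^{-40}$ over $R$. A union bound over $\Omega$ and the at most $k^4$ anchors shows that, with high probability, $w_\alpha\le h$ on every $U_\alpha$. Condition on $S$ and $R$ with these properties.

**Step 3: concentration.** Put
$$\pi_\alpha=P(U_\alpha),\qquad\bar e_\alpha=\int_{U_\alpha}B(w_\alpha(x))\,dP(x).$$
Given $Y$, the statistic $e_\alpha$ averages $n$ independent terms bounded by $k^{0.1}$, each with variance at most $k^{0.2}\pi_\alpha$. Its conditional mean is
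$$\Phi(Y)=\int_{U_\alpha}g(N_\alpha(x))\,dP(x),$$
and Step 1 gives $\mathbb E\Phi=\bar e_\alpha\pm k^{-100}$.

Deleting a draw $y$ from $Y$ has no effect on $\Phi$ unless $y\in U_\alpha$. In that case, because linking is symmetric, $\Phi$ changes by at most $2k^{0.1}w_\alpha(y)\le2k^{0.1}h$. The Doob martingale of $\Phi$ therefore has increments at most $4k^{0.1}h$ and total conditional variance at most $4nk^{0.2}h^2\pi_\alpha$.

Apply the martingale inequality with $t=10L$ to both stages, and take a union bound. With high probability, every anchor satisfies
$$|e_\alpha-\bar e_\alpha|\le\eta_\alpha:=k^{0.11}\big(\sqrt{\pi_\alpha/n}+1/n\big).\tag{7}$$

**Step 4: each anchor measures at most one mode.** Fix $\alpha=(p,q)$. Let $u_b$ be the mass of mode $b$ inside $U_\alpha$, and let $k_\alpha$ count the modes with $u_b>0$. For these modes, put
$$\Gamma(b,b')=\langle\mu_b-\mu_p,\mu_{b'}-\mu_q\rangle.$$
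By (4), if $|\Gamma(b,b')|>4\tau$, then within $U_\alpha$ every point of $b$ is linked to every point of $b'$. In particular, $|\Gamma(b,b)|>4\tau$ implies $w_\alpha\ge u_b$ on mode $b$.

Any two of the remaining modes are completely linked to each other, because
$$\Gamma(b,b)+\Gamma(b',b')-\Gamma(b,b')-\Gamma(b',b)=\|\mu_b-\mu_{b'}\|^2>16\tau.$$
So $w_\alpha\ge u_b$ also holds on every remaining mode, except possibly the one with the largest $u_b$.

By (6), each mode on which $w_\alpha\ge u_b$ contributes at most $h/J^2$ to $\bar e_\alpha$. Since $B\le1$, this gives
$$\bar e_\alpha\le\max_bu_b+k_\alpha h/J^2.\tag{8}$$

For the anchor $\alpha_a$, (4) shows that points of mode $a$ have no links. They all lie in $U_{\alpha_a}$ and have $w_{\alpha_a}=0$. Hence
$$\bar e_{\alpha_a}\ge\omega_a.\tag{9}$$

**Step 5: conflicts.** Suppose one mode meets $U_\alpha$ at $x$ and $U_{\alpha'}$ at $x'$. Then $\|p-p'\|\le6\sqrt d$. For $y,y'\in R\cap O_\alpha\cap O_{\alpha'}$,
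$$|[x,p;y,y']|=\big|[x,p;y,q]-[x,p;y',q]\big|\le4\tau.$$
The same bound holds for $x'$ and $p'$, and (4) gives $|[x,x';y,y']|\le2\tau$. By additivity of the bracket, $\alpha$ and $\alpha'$ conflict.

Thus pairwise non-conflicting anchors with nonempty $U_\alpha$ meet disjoint sets of modes. Any such family has at most $k$ members, and satisfies $\sum k_\alpha\le k$ and $\sum\pi_\alpha\le1$. In particular,
$$\Big(\sum\eta_\alpha^2\Big)^{1/2}\le\eta:=k^{0.11}\big(n^{-1/2}+\sqrt k/n\big).\tag{10}$$

Next, no anchor conflicts with both $\alpha_a$ and $\alpha_b$ for distinct heavy modes $a,b$. Suppose one did, and choose $y,y'\in R$ from modes $a,b$. Both lie within $14\sqrt d$ of the first points of all three anchors. Writing $p_a,p_b$ for the first points of $\alpha_a,\alpha_b$, the two conflicts give $|[p_a,p_b;y,y']|\le20\tau$. But (4) makes this bracket at least $\Delta^2-2\tau\ge98\tau$.

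Every anchor conflicts with itself, so the anchors $\alpha_a$ are in particular pairwise non-conflicting.

**Step 6: conclusion.** Applying (7), (8) and (10) to the kept anchors gives
$$T\le\|\omega\|+kh/J^2+\eta.$$

Each $\alpha_a$ with a positive score conflicts with a kept anchor whose score is at least as large. By Step 5, these kept anchors are distinct. The weights of the non-heavy modes have norm at most $\sqrt k\,h$, so (7), (9) and (10) give
$$T\ge\|\omega\|-\sqrt k\,h-\eta.$$

Finally, $kh/J^2\le C/(A\sqrt M)$. Since $M\le k$, both $\sqrt k\,h$ and $\eta$ are $o(1/\sqrt M)$. The relative error is therefore at most $C/A+o(1)$. ∎

## A.7 Proof of Theorem 6

We return to the original distribution $P$. Take $n=\lceil Ak\ell L\sqrt M\rceil$, where $A$ is large in terms of $\varepsilon$.

**No rule underestimates by much.** Two different cells lie on opposite sides of a slab of width $10\sqrt L$. By sub-Gaussianity, each $P_a$ gives one of them probability at most $k^{-12}$. So $P_a$ has mass at most $k^{-11}$ outside $V_0$ and its most likely cell $V_{j(a)}$. The triangle inequality gives
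$$\|\omega\|\le\Big(\sum_a\omega_a^2P_a(V_{j(a)})^2\Big)^{1/2}+P(V_0)+k^{-11}\le\Psi+k^{-11}.$$

Condition on the first sample. For a given rule, let $f=1$ on $V_0$, and let $f=P(V_j)/(\sum_{i\ge1}P(V_i)^2)^{1/2}$ on $V_j$, reading $0/0$ as $0$. Then $0\le f\le1$ and $\mathbb Ef=\Psi$. By Cauchy–Schwarz, $\widehat\Psi$ is at least the empirical mean of $f$. Chernoff's bound gives
$$\Pr\big(\widehat\Psi<(1-\varepsilon/10)\Psi\big)\le e^{-\varepsilon^2n\Psi/200}.$$
There are at most $k(en/\ell)^{2k\ell}\le e^{Ck\ell L}$ rules, and $n\Psi\ge Ak\ell L/2$. So with high probability, $\widehat\Psi\ge(1-\varepsilon/10)\Psi$ for all rules.

**One rule is accurate.** Call a mode heavy if its weight is at least $20\ell L/n$. The other modes have total weight at most $20/(A\sqrt M)$. With high probability, each heavy mode has $2\ell$ draws in the first sample. Condition on the labels, and form a rule from two disjoint groups of $\ell$ draws per heavy mode.

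For heavy modes $j\ne i$, write $a_j-a_i=\delta+\zeta$ with $\delta=\mu_j-\mu_i$. The vector $\sqrt{\ell/2}\,\zeta$ is unit sub-Gaussian. With probability at least $1-2k^{-10}$, we have $\langle\zeta,\delta\rangle\ge-\|\delta\|^2/2$ and $\|\zeta\|\le2\sqrt{d/\ell}$. For large $C$ and $C_2$, these imply
$$\langle u_{ji},\delta\rangle\ge\frac{\|\delta\|^2}{2\|\delta\|+4\sqrt{d/\ell}}\ge30\sqrt L.$$

Given $u_{ji}$, the test statistic for a fresh draw from $P_j$ equals $\langle u_{ji},\delta\rangle/2$ plus centered sub-Gaussian noise with variance proxy at most 2. It falls below $5\sqrt L$ with probability at most $k^{-25}$.

The expected mass of heavy modes outside their own cells is thus $O(k^{-9})$. With high probability, this rule satisfies
$$\Psi\le\|\omega\|+20/(A\sqrt M)+k^{-8}.$$
For this single rule, $\mathbb E|\widehat\Psi-\Psi|\le2/\sqrt n=o(1/\sqrt M)$. Together with the lower bound for all rules, this proves the theorem. ∎

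## A.8 Proof of Corollary 1

For standard Gaussian modes, Lemma 1 holds with the additional bound $r_x\ge d-\tau$. If $\Delta^2\ge\theta$, draws from different modes then have $D(x,y)>2d+3\tau$, so the proof of Theorem 3 applies. The other upper bound is Theorem 6.

In Parts 1 and 4 of A.2, replace each point mass by a standard Gaussian with the same center. Both arguments are unchanged. The condition $\ell_*\ge4L$ holds when $\Delta^4\le cd/L^5$, which gives the matching lower bounds. ∎
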